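# The Smallest Wasserstein Ambiguity Set for Prescriptive Analytics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker holds $n$ samples from the model $Y=f(X)+\xi$, with $f$ Lipschitz and the noise law unknown, and needs a Wasserstein ball that contains the law of $Y$ given $X=x$. Wang, Chen and Wang center this ball at a Nadaraya–Watson measure and state the tail bound $c_1\exp(-c_2nt^2)$. We show that no center satisfies this bound uniformly over the model, and we find the best bound that can hold. For scalar responses with more than $2p$ moments, a single center has $\mathcal W_p$ tail $c_1\exp(-c_2nt^{\max\{d_x+2,\,2p\}})$ for all $t\in[0,1]$. The exponent is optimal, and the result extends to vector responses and heavier tails. Whenever $d_x+2\ne2p$, we also determine the smallest valid radius up to a factor $1+o(1)$ at high confidence. If $d_x+2>2p$, a data-driven ball matches an oracle that knows the noise law. If $d_x+2<2p$, the constant solves a geometric problem, and for bounded noise the optimal center beats the empirical law of the unobserved errors themselves.

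## 1 Introduction

A robust decision is only as useful as the set of distributions it guards against. The set must contain the truth, and every further enlargement makes the decision more conservative. This paper determines how small the set can be when the decision depends on a covariate.

**Prescriptive Analytics.** After seeing a covariate $x\in\mathbb R^{d_x}$, a decision-maker wishes to solve
$$J^*=\inf_{z\in\mathcal Z}\ \mathbb E[c(z,Y)\mid X=x].\tag{1}$$
The cost $c$ is known, but the conditional law $\mu_{Y|x}$ of $Y\in\mathbb R^{d_y}$ must be learned from past pairs $(X_i,Y_i)_{i\le n}$ [3].

**Distributionally Robust Optimization (DRO).** Wasserstein DRO replaces $\mu_{Y|x}$ by the worst law in a ball around a nominal distribution [4]. Its guarantees rest on a concentration inequality for that center. For empirical measures, such inequalities are given in [6, 7, 8]. Under polynomial moment conditions, their tails are polynomial.

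The closest construction to ours is that of Kannan, Bayraksan and Luedtke [5]. They pool regression residuals and split the error into a regression part and an empirical-measure part. We use both ideas. Their exponential guarantee assumes light-tailed noise and takes a deviation bound for the regression step as a hypothesis.

**Kernel Estimates.** Wang, Chen and Wang [1] use the center $\mu_{n,x}=\sum_iw_i\delta_{Y_i}$ with Nadaraya–Watson weights. Their Theorem 1 asserts that, for $d_y=1$ and noise with more than $2p$ moments,
$$\mathbb P\big(\mathcal W_p(\mu_{n,x},\mu_{Y|x})>t\big)\le c_1\exp(-c_2nt^2),\qquad t\in[0,1].\tag{2}$$
Section 2 gives a counterexample. A later version [2] proves upper bounds under an exponential moment condition.

For more general conditional laws, rates for expected or integrated Wasserstein loss appear in [9, 10, 11]. Bounds with optimal dependence on the confidence level are proved in [12] for a robust conditional location. We know of no earlier result that identifies the optimal tail, or the optimal radius, for the whole conditional law in the model of [1].

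**Our Contributions.** In the setting of [1], the three kinds of center compare as follows.

| Center | Typical error | Worst-case tail |
|---|---|---|
| Kernel weights [1, 2] | $n^{-1/(d_x+2p)}$ at best | polynomial |
| Pooled residuals [5] | regression error $+\,n^{-1/(2p)}$ | polynomial, even with $f$ known |
| This paper | $n^{-1/\max\{d_x+2,2p\}}$ | $\exp(-cnt^{\max\{d_x+2,2p\}})$ |

- **Optimal measure concentration.** Theorem 1 gives one center, supported on at most $n$ points, whose tail exponent is optimal at all radii at once. It allows Hölder $f$, any $d_y$, and any moment order above $p$.
- **The exact radius when location dominates.** Theorem 2 identifies the constant for each noise law through its Fisher information. The attaining ball uses neither that law nor the law of $X$, and it has valid coverage uniformly over the model.
- **The exact radius when shape dominates.** Theorem 3 identifies the constant as a Chebyshev radius. For bounded noise it has a closed form.

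Several ingredients are borrowed. Bounded scores and truncation come from robust estimation [13, 14], and our choice of accuracy level follows [15, 16]. Learning the score goes back to Stone [17] and was used in nonparametric regression in [18]. The weights in Theorem 2 are of Sacks–Ylvisaker type [19]. Exact large-deviation constants for Gaussian regression are due to Korostelev [20], and the lower bound in Theorem 3 follows the general approach of [21].

**Technical notations.** We write $|\cdot|$ for the Euclidean norm, $v_d$ for the volume of the unit ball in $\mathbb R^d$, and $T_R$ for the projection onto the centered ball of radius $R$. Matrix norms are operator norms. The central $L^q$ norm of a law $\nu$ is denoted $\|\nu\|_q$. Positive constants $c,C,c_1,c_2,\dots$ depend only on the parameters $(p,q,\sigma,L,\beta,c_0,d_x,d_y)$ of Section 3 unless stated otherwise.

## 2 Model Formulation

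**Definition 1** (Wasserstein distance). For $1\le p<\infty$, $\mathcal W_p(\mu,\mu')$ is the infimum of $(\mathbb E|Z-Z'|^p)^{1/p}$ over couplings with $Z\sim\mu$ and $Z'\sim\mu'$.

Given a center $\hat\mu$ and a radius $\varepsilon$, the robust version of (1) is
$$\hat J_n=\inf_{z\in\mathcal Z}\ \sup_{\mu:\ \mathcal W_p(\mu,\hat\mu)\le\varepsilon}\mathbb E_\mu[c(z,Y)].\tag{3}$$

**Definition 2** (Optimal radius). Fix $x$ and a class $\mathcal M'$ of models. Then $\varepsilon_n^*(\alpha;\mathcal M')$ is the infimum of those $\varepsilon$ for which some estimator $\hat\mu$ satisfies $\sup_{\mathcal M'}\mathbb P(\mathcal W_p(\hat\mu,\mu_{Y|x})>\varepsilon)\le\alpha$.

To see why (2) needs replacing, take $f=0$, standard normal noise, uniform $X$, and a box kernel with $h_n\to0$ and $nh_n^{d_x}\to\infty$. The mean of $\mu_{n,x}$ exceeds $t=(nh_n^{d_x})^{-1/2}$ with probability bounded away from zero, and hence so does the Wasserstein error. The right side of (2) is $c_1\exp(-c_2h_n^{-d_x})\to0$.

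Our center learns the location of $\mu_{Y|x}$ from nearby observations and its shape from all of them. For a law $\rho$ on $\mathbb R$, let $\operatorname{loc}(\rho)$ be the unique root $a$ of $\int\tanh(y-a)\,\rho(dy)=0$. For a law on $\mathbb R^{d_y}$, apply this to each coordinate. Let $\beta$ be the Hölder exponent of $f$ and $q>p$ the moment order of the noise. For an accuracy level $\tau\in(0,1]$, proceed as follows.

1. Partition $[0,1]^{d_x}$ into cubes of side $1/\lceil\tau^{-1/\beta}\rceil$. On each cell, let $\hat f_\tau$ be $\operatorname{loc}$ of the empirical law of the responses in that cell, or $0$ if the cell is empty.
2. Clip and pool the residuals:
$$\hat\nu_\tau=\frac1n\sum_{i=1}^n\delta_{T_R(Y_i-\hat f_\tau(X_i))},\qquad R=\tau^{-p/(q-p)}.$$
3. Let $\tilde\mu[\tau]$ be the translate of $\hat\nu_\tau$ by $\hat f_\tau(x)$.

Finally, with $C_*$ the constant in (10) below, let $\hat\jmath$ be the largest integer $j\in[0,\log_2n]$ such that
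$$\mathcal W_p\big(\tilde\mu[2^{-i}],\tilde\mu[2^{1-i}]\big)\le3C_*2^{-i}\quad\text{for all }1\le i\le j.$$
Our nominal distribution is $\tilde\mu_{n,x}=\tilde\mu[2^{-\hat\jmath}]$. It is an equally weighted measure on $n$ points, so the convex reformulations of (3) in [1, 4] apply unchanged.

## 3 Theoretical Analysis

We work under two assumptions.

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d., with $X_i\in[0,1]^{d_x}$ and $Y_i=f(X_i)+\xi_i$. The noise $\xi_i\sim\nu$ has mean zero and is independent of $X_i$. For some $L>0$ and $\beta\in(0,1]$, $|f(u)-f(u')|\le L|u-u'|^\beta$.

Thus $\mu_{Y|x}$ is the translate of $\nu$ by $f(x)$.

**Assumption 2.** The law $\mu_X$ of $X$ is at least $c_0\in(0,1]$ times Lebesgue measure on the cube. For some $q>p$ and $\sigma>0$, $\mathbb E|\xi|^q\le\sigma^q$.

Let $\mathcal M$ be the class of all such models. The setting of [1] is $\beta=1$, $d_y=1$, $q>2p$. Our results involve the exponents
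$$\gamma=2+\frac{d_x}\beta,\qquad\chi=\max\Big\{2p,\frac{pq}{q-p}\Big\},\qquad\kappa=\max\{\gamma,\chi\},\qquad\lambda=\max\{\chi,d_y\}.$$
We say there is a *tie* if at least two of $2p$, $pq/(q-p)$ and $d_y$ equal $\lambda$. Put $r_n=n^{-1/\lambda}$ if there is no tie, and $r_n=n^{-1/\lambda}\log^{2/p}(en)$ otherwise.

### 3.1 Measure Concentration

The first result replaces (2) by the best bound available to any center.

**Theorem 1.** Let $n\ge1$ and $x\in[0,1]^{d_x}$.

(i) For every $t$ with $c_3r_n\le t\le1$,
$$\sup_{\mathcal M}\mathbb P\big(\mathcal W_p(\tilde\mu_{n,x},\mu_{Y|x})>t\big)\le c_1\exp(-c_2nt^\kappa).\tag{4}$$
If $r_n=O(n^{-1/\kappa})$, then (4) holds for all $t\in[0,1]$.

(ii) For every estimator $\hat\mu$ and every $0<t\le\sigma/12$,
$$\sup_{\mathcal M}\mathbb P\big(\mathcal W_p(\hat\mu,\mu_{Y|x})>t\big)\ge\tfrac14\exp(-c_4nt^\kappa).$$
The left side is at least $1/2$ when $t\le c_5n^{-1/d_y}$.

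In the setting of [1], $r_n=n^{-1/(2p)}$. Hence (4) holds on all of $[0,1]$ with $\kappa=\max\{d_x+2,2p\}$.

The proof uses the fact that $\hat f_\tau$ estimates $f+\operatorname{loc}(\nu)$ with Gaussian tails, even if the noise has infinite variance. The unknown offset cancels when the residuals are translated back. Heavy tails therefore affect only the shape, which is estimated from all $n$ observations. Complete proofs of all results are in the appendix.

**Remark 1.** Without a tie, Theorem 1 gives, for $e^{-cn}\le\alpha\le1/8$,
$$\varepsilon_n^*(\alpha;\mathcal M)\asymp n^{-1/d_y}+\Big(\frac{\log(1/\alpha)}n\Big)^{1/\kappa}.\tag{5}$$
The response dimension does not affect the price of confidence. A generic median-of-estimates step [22] would also give exponential tails, but its guarantee leaves $d_y$ in the exponent.

No choice of kernel or bandwidth achieves (4).

**Proposition 1.** Let $\hat\mu=\sum_iw_i\delta_{Y_i}$, where the probability weights depend only on $x$ and the covariates. Then
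$$\sup_{\mathcal M}\mathbb P\big(\mathcal W_p(\hat\mu,\mu_{Y|x})>1\big)\ge cn^{-q/p},$$
$$\sup_{\mathcal M}\mathbb P\Big(\mathcal W_p(\hat\mu,\mu_{Y|x})\ge cn^{-1/(d_x/\beta+\max\{2p,d_y\})}\Big)\ge c.$$

### 3.2 The Exact Radius When Location Dominates

We now sharpen (5) to an asymptotic equality. In this subsection and the next,
$$\alpha_n\to0,\qquad k_n:=\log(1/\alpha_n)=o(n).$$
For a unit vector $e$, define the Fisher information of an arbitrary law $\nu$ by
$$I_e(\nu)=\sup\Big\{\Big(\int\partial_e\phi\,d\nu\Big)^2:\ \phi\in C_c^\infty,\ \operatorname{Var}_\nu\phi\le1\Big\},\qquad I(\nu)=\inf_{|e|=1}I_e(\nu).$$
For a smooth density, $I(\nu)$ is the least eigenvalue of the usual information matrix.

Put $t_n=(k_n/n)^{1/\gamma}$, $\delta=1/\log\min\{k_n,1/t_n\}$ and $n'=\lceil\delta n\rceil$. Fix a sequence $(\phi_l)$ that is dense in $C_c^\infty(\mathbb R^{d_y};\mathbb R^{d_y})$ for the $C^1$ norm. For large $n$, we build a ball in three steps.

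1. From the first $n'$ observations, compute $\theta_0=\hat f_{\tau_1}(x)$ with $\tau_1=t_n^{3/4}$, and $\hat\nu=\hat\nu_{\tau_2}$ with $\tau_2=\delta^3t_n$.
2. Among the maps $(\int D\phi_l\,d\hat\nu)^{-1}(\phi_l-\int\phi_l\,d\hat\nu)$ with $l\le1/\delta$, retain those that are well defined and have $C^2$ norm at most $1/\delta$. Let $\Psi$ be a retained map minimizing $\|\operatorname{Cov}_{\hat\nu}\Psi\|$, and call the minimum $\hat v$.
3. For $i>n'$, put $K_i=(\hat t-L|X_i-x|^\beta)_+$, where $\hat t$ solves
$$\sum_{i>n'}K_i^2=2(1+4\delta)(\hat v+\delta)k_n.\tag{6}$$
The center $\check\mu$ is the translate of $\hat\nu$ by
$$\hat\theta=\theta_0+\frac{\sum_{i>n'}K_i\Psi(Y_i-\theta_0)}{\sum_{i>n'}K_i},$$
and the radius is $\check\varepsilon=\hat t+\delta t_n$.

If no map is retained, or if $\hat t>\tau_1$, take $\check\mu=\hat\nu$ and $\check\varepsilon=\infty$. The procedure uses $p,q,L,\beta$, but not $\sigma$, $c_0$, $\mu_X$ or $\nu$.

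**Theorem 2.** Suppose $\gamma>\lambda$.

(i) $\sup_{\mathcal M}\mathbb P(\mathcal W_p(\check\mu,\mu_{Y|x})>\check\varepsilon)=o(\alpha_n)$.

(ii) Fix an admissible $\mu_X$ with a density $\pi$ that is continuous at the interior point $x$. Let $\mathcal N$ be a nonempty weakly closed set of admissible noise laws. Let $\mathcal M'\subset\mathcal M$ consist of the models with this $\mu_X$ and with $\nu\in\mathcal N$. Define
$$B=\frac{(d_x+\beta)(d_x+2\beta)L^{d_x/\beta}}{\beta^2v_{d_x}\pi(x)},\qquad b^*=\Big(\frac B{\inf_{\nu\in\mathcal N}I(\nu)}\Big)^{1/\gamma}\in[0,\infty).$$
Then $\sup_{\mathcal M'}\mathbb P(\check\varepsilon>bt_n)=o(\alpha_n)$ for every $b>b^*$, and
$$\varepsilon_n^*(\alpha_n;\mathcal M')=(b^*+o(1))\Big(\frac{\log(1/\alpha_n)}n\Big)^{1/\gamma}.$$

Taking $\mathcal N=\{\nu\}$ shows that the same ball matches, for every $\nu$, the constant of an oracle that knows $\nu$ and $\mu_X$. The key point is that errors in different cells are conditionally independent. The shape and the score can then be learned from a vanishing fraction of the data, with failure probability far below $\alpha_n$.

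**Remark 2.** In the setting of [1] with $p=1$, the condition $\gamma>\lambda$ always holds. Suppose $\mathcal N$ consists of the admissible laws with variance at most $\sigma_0^2$, and that the normal law of this variance is admissible. The Cramér–Rao inequality gives $\inf_{\mathcal N}I=\sigma_0^{-2}$, so
$$\varepsilon_n^*\sim\Big(\frac{(d_x+1)(d_x+2)\,\sigma_0^2L^{d_x}\log(1/\alpha_n)}{v_{d_x}\pi(x)\,n}\Big)^{1/(d_x+2)}.$$
Thus heavy tails cost nothing here, even in the constant.

### 3.3 The Exact Radius When Shape Dominates

For large $p$, the main uncertainty is how much mass lies on each side of a gap in the support. Let $d_y=1$, and let $\mathcal K$ be the set of absolutely continuous $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $\int\psi'^2\le1$. Every such $\psi$ satisfies $|\psi|\le1/2$.

For a finitely supported law $\nu$ whose quantile function jumps by $g_j$ at level $u_j$, define
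$$\mathcal C(\nu)^p=\inf_{(\varphi_j)}\ \sup_{\psi\in\mathcal K}\ \sum_jg_j^p\int_{\mathbb R}\big|\varphi_j(s)-\mathbb 1\{s>\psi(u_j)\}\big|^p\,ds,\tag{7}$$
where the $\varphi_j$ range over measurable real functions. Let $\mathcal C_{p,q}$ be the supremum of $\mathcal C(\nu)$ over such laws with $\|\nu\|_q\le1$. Here we also allow $q=\infty$, meaning $|\xi|\le\sigma$ in Assumption 2.

**Theorem 3.** Suppose $d_y=1$, $2p>\gamma$ and $2p<q\le\infty$. Then $1\le\mathcal C_{p,q}<\infty$, $\mathcal C_{p,\infty}=1$, and for every $x$,
$$\varepsilon_n^*(\alpha_n;\mathcal M)=(\mathcal C_{p,q}+o(1))\,\sigma\Big(\frac{2\log(1/\alpha_n)}n\Big)^{1/(2p)}.$$

The optimal center replaces each jump of the empirical quantile function by a ramp $\varphi_j$. It therefore puts mass inside gaps where no residual was observed. It can be made finitely supported at arbitrarily small cost.

**Remark 3.** This smoothing improves the constant. Suppose $\xi=\pm\sigma$ with equal probabilities and $f$ is known. The empirical law of the true noise has error $2\sigma|\hat u-1/2|^{1/p}$, where $\hat u$ is a binomial proportion. The $(1-\alpha_n)$-quantile of $|\hat u-1/2|$ is asymptotic to $\sqrt{k_n/(2n)}$. This center therefore needs $2^{1-1/p}$ times the optimal radius for bounded noise.

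### 3.4 Convergence of the Objective Function

These radii pass to the decision problem by the standard argument of [1, 4].

**Proposition 2.** Suppose each $c(z,\cdot)$ is $L_c$-Lipschitz, and let $\hat z_n$ solve (3). On the event $\mathcal W_p(\hat\mu,\mu_{Y|x})\le\varepsilon$,
$$J^*\le\mathbb E_{\mu_{Y|x}}[c(\hat z_n,Y)]\le\hat J_n\le J^*+2L_c\varepsilon.$$
In particular, this holds with probability at least $1-\alpha$ for $\hat\mu=\tilde\mu_{n,x}$ and $\varepsilon=c_3r_n+(\log(c_1/\alpha)/(c_2n))^{1/\kappa}$, provided $\varepsilon\le1$.

## 4 Conclusion and Future Research

For the model of [1], we have found the optimal concentration exponent at every sample size. We have also found the asymptotically exact radius whenever $d_x+2\ne2p$.

The constant at $d_x+2=2p$, where location and shape compete, remains open. So does the shape-dominated constant for vector responses or for $q\le2p$. In the case of a tie, which does not arise in the setting of [1], we have not optimized the logarithm in $r_n$. When $I(\nu)=\infty$, Theorem 2 gives a radius $o(t_n)$ but does not identify its order.

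## Appendix A. Proofs for Section 3

Throughout, $a=\operatorname{loc}(\nu)$, $\bar f=f+a$ and $\eta_i=\xi_i-a$. We write $\bar\nu$ for the law of $\eta_i$. Then $Y_i=\bar f(X_i)+\eta_i$, and $\mu_{Y|x}$ is the translate of $\bar\nu$ by $\bar f(x)$. In the lower bounds, $e$ denotes a unit vector.

### A.1 Proof of Theorem 1

We first control the regression step. Put $\bar p=\max\{p,2\}$ and $\gamma'=\gamma-\min\{2,\,2(\gamma-2)/\bar p\}<\gamma$.

**Lemma 1.** Let $\tau\le1$ and $n\tau^\gamma\ge1$.

(a) For every cell $Q$, $\mathbb P(\sup_Q|\hat f_\tau-\bar f|>C\tau)\le C\exp(-cn\tau^\gamma)$.

(b) $\mathbb P\big(\frac1n\sum_i|\hat f_\tau(X_i)-\bar f(X_i)|^p>(C\tau)^p\big)\le C\exp(-cn\tau^{\gamma'})$.

*Proof.* A coordinate $Z$ of $\xi$ has $\mathbb P(|Z|\le4\sigma)\ge3/4$. Since $\frac34\tanh1>\frac14$, the root of $b\mapsto\mathbb E\tanh(Z-b)$ has absolute value at most $4\sigma+1$. In particular, $|a|\le C$. Within distance $1$ of the root, the derivative is at most $-\frac34\cosh^{-2}(8\sigma+2)$.

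Condition on the covariates. Let $N_Q$ be the number of observations in $Q$, and let $\hat a_Q$ be $\operatorname{loc}$ of the empirical law of their noises. Hoeffding's inequality, applied coordinatewise to the monotone estimating equation, gives
$$\mathbb P(|\hat a_Q-a|>s\mid X_1,\dots,X_n)\le2d_y\exp(-cN_Qs^2),\qquad0\le s\le1.$$
The functional $\operatorname{loc}$ is monotone and translation equivariant, and $f$ oscillates by at most $C\tau$ on $Q$. Hence, for a nonempty cell,
$$\sup_Q|\hat f_\tau-\bar f|\le C\tau+|\hat a_Q-a|.$$
There are $H\asymp\tau^{2-\gamma}$ cells. Put $N=c_0n/(2H)\asymp n\tau^{\gamma-2}$. Chernoff's bound gives $\mathbb P(N_Q<N)\le\exp(-N/4)$. Taking $s=\tau$ proves (a).

Outside an event of probability $CH\exp(-cN)$, every cell satisfies $N_Q\ge N$ and $|\hat a_Q-a|\le1$. Since $N\ge c\tau^{-2}$, the factor $H$ can be absorbed by decreasing $c$. Set $\zeta_Q=\sqrt{N_Q}\min\{|\hat a_Q-a|,1\}$. Off this exceptional event, using $N/n\le1/H$,
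$$\Big(\frac1n\sum_QN_Q|\hat a_Q-a|^{\bar p}\Big)^{1/\bar p}=\Big(\frac1n\sum_QN_Q^{1-\bar p/2}\zeta_Q^{\bar p}\Big)^{1/\bar p}\le N^{-1/2}H^{-1/\bar p}\|\zeta\|_{\ell_{\bar p}}.$$

Given the covariates, the $\zeta_Q$ are independent, and each is stochastically dominated by $C(1+|G|)$ with $G$ standard normal. The $\ell_{\bar p}$ norm is $1$-Lipschitz for the Euclidean norm. Gaussian concentration therefore gives $\|\zeta\|_{\ell_{\bar p}}\le C(H^{1/\bar p}+\sqrt v)$ with probability at least $1-\exp(-v)$.

Take $v=n\tau^\gamma H^{2/\bar p}$. The last display is then at most $CN^{-1/2}(1+\sqrt{n\tau^\gamma})\le C\tau$. Since $\min\{N,v\}\ge cn\tau^{\gamma'}$ and $p\le\bar p$, (b) follows. $\square$

**Lemma 2.** Let $Z_i$ be i.i.d. in $\mathbb R^{d_y}$ with $\mathbb E|Z_1|^q\le\sigma_1^q$. Let $r_n\le\tau\le1$ and $R=\tau^{-p/(q-p)}$. With $C$ depending only on $p,q,d_y,\sigma_1$,
$$\mathbb P\Big(\mathcal W_p\Big(\frac1n\sum_i\delta_{T_RZ_i},\operatorname{law}(Z_1)\Big)>C\tau\Big)\le\exp(-n\tau^\chi).$$

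*Proof.* Let $\rho$ be the law of $T_RZ_1$ and $\rho_n$ its empirical version. Clipping costs $\mathcal W_p^p(\rho,\operatorname{law}(Z_1))\le\sigma_1^qR^{p-q}=\sigma_1^q\tau^p$.

Let $A_0=(-1,1]^{d_y}$ and $A_j=2^jA_0\setminus2^{j-1}A_0$ for $j\ge1$. Let $\mathcal P_l$ partition $A_0$ into $2^{d_yl}$ congruent cubes. Lemmas 5 and 6 of [6] give
$$\mathcal W_p^p(\rho_n,\rho)\le CD,\qquad D=\sum_{j,l\ge0}2^{p(j-l)}\sum_{F\in\mathcal P_l}\big|(\rho_n-\rho)(2^jF\cap A_j)\big|.$$
We have $\rho(A_j)\le C2^{-qj}$. By Cauchy–Schwarz, the $(j,l)$ term of $\mathbb ED$ is at most a constant times
$$2^{p(j-l)}\min\big\{2^{-qj},(2^{d_yl-qj}/n)^{1/2}\big\}\le n^{-\omega}\,2^{-j(q-p-q\omega)}\,2^{-l(p-d_y\omega)}\tag{8}$$
for every $\omega\in[0,1/2]$. Put $\omega_0=p/\lambda=\min\{1/2,\,1-p/q,\,p/d_y\}$ and fix a small $\epsilon>0$. We choose $\omega$ term by term.

- If only $2p$ equals $\lambda$, use $\omega=1/2$.
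- If only $pq/(q-p)$ does, use $\omega_0+\epsilon$ when $2^{qj}\le n$ and $\omega_0-\epsilon$ otherwise.
- If only $d_y$ does, use $\omega_0+\epsilon$ when $2^{d_yl}\le n$ and $\omega_0-\epsilon$ otherwise.
- In a tie, use $\omega_0$ when $j,l\le C\log(en)$ and $0$ otherwise.

Summing (8) gives $\mathbb ED\le Cr_n^p$ in every case.

Choosing signs for finitely many terms at a time shows that $D$ is the supremum of $\int\phi\,d(\rho_n-\rho)$ over a countable class with $|\phi(y)|\le C(1+|y|^p)$. For a class with variances at most $V$ and centered functions bounded by $b$, Bousquet's inequality [23] gives
$$\mathbb P\big(D>2\mathbb ED+\sqrt{2Vv/n}+2bv/n\big)\le\exp(-v).$$
Here $b\le CR^p$ and $V\le CR^{(2p-q)_+}$. Take $v=n\tau^\chi$. Since $\tau^\chi=\min\{\tau^{2p},R^{-q}\}$, we have $V\tau^\chi\le C\tau^{2p}$ and $b\tau^\chi\le C\tau^p$. $\square$

*Upper bound.* Apply Lemma 2 to the $\eta_i$, and combine it with Lemma 1(b), using that $T_R$ is $1$-Lipschitz. For $\max\{r_n,n^{-1/\gamma}\}\le\tau\le1$,
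$$\mathbb P\big(\mathcal W_p(\hat\nu_\tau,\bar\nu)>C\tau\big)\le C\exp\big(-cn\tau^{\max\{\gamma',\chi\}}\big).\tag{9}$$
Adding Lemma 1(a) yields a constant $C_*\ge1$ with
$$\mathbb P\big(\mathcal W_p(\tilde\mu[\tau],\mu_{Y|x})>C_*\tau\big)\le C\exp(-cn\tau^\kappa).\tag{10}$$
After enlarging $C$, this is trivial when $n\tau^\gamma<1$. It therefore holds for all $\tau\in[r_n,1]$.

Let $c_3=8C_*$. Given $t\in[c_3r_n,1]$, choose $j$ with $4C_*2^{-j}\le t<8C_*2^{-j}$. Then $2^{-j}>r_n\ge1/n$. Suppose the error of $\tilde\mu[2^{-i}]$ is at most $C_*2^{-i}$ for every $0\le i\le j$. Then $\hat\jmath\ge j$, and
$$\mathcal W_p(\tilde\mu_{n,x},\mu_{Y|x})\le C_*2^{-j}+\sum_{i>j}3C_*2^{-i}\le t.$$
The exceptional probability is at most $\sum_{i\le j}C\exp(-cn2^{-i\kappa})$. When $nt^\kappa\ge1$, this is at most $c_1\exp(-c_2nt^\kappa)$. When $nt^\kappa$ is bounded by a constant, (4) holds by enlarging $c_1$. This also proves the last assertion of (i).

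*Lower bound.* Take $X$ uniform. Any law of $Y$ with central $L^q$ norm at most $\sigma$, independent of $X$, defines a model in $\mathcal M$ with constant $f$.

Suppose two models have targets at distance $3t$ and one-observation relative entropy at most $\mathsf K$. The Bretagnolle–Huber inequality [24, Lemma 2.6] shows that one of the two error probabilities is at least $\frac14\exp(-n\mathsf K)$. We use three pairs.

1. Take admissible nondegenerate Gaussian noise, with $f=0$ or $f(u)=(3t-L|u-x|^\beta)_+e$. Then $\mathsf K\le Ct^\gamma$.
2. Take $Y\in\{0,\sigma e\}$, with $\mathbb P(Y=\sigma e)$ equal to $1/2+(3t/\sigma)^p$ or to $1/2$. Then $\mathsf K\le4(3t/\sigma)^{2p}$.
3. Take $Y\sim\delta_0$ or $Y\sim(1-s)\delta_0+s\delta_{Re}$, where $s=(6t/\sigma)^{pq/(q-p)}$ and $R=\sigma s^{-1/q}/2$. Then $\mathsf K\le2s$.

Together these prove the first claim of (ii).

The last claim is a standard packing bound; compare [25]. Choose $8n$ points in the ball of radius $\sigma/2$, separated by $\ell=cn^{-1/d_y}$, and group them in $4n$ pairs. Select one point from each pair by independent fair bits, and let $Y$ be uniform on the selected points.

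Two selections that differ in $r$ bits give laws at distance at least $\ell r/(4n)$. So whenever an estimator has error at most $\ell/8$, the selection nearest to it has at most $n$ wrong bits. Given the data, at least $3n$ bits are still independent and fair. The probability of this event is therefore at most $1/2$. $\square$

### A.2 Proof of Proposition 1

Take $X$ uniform. Let $Y\sim(1-s)\delta_0+s\delta_{Re}$ be independent of $X$, with $s=cn^{-q/p}\le1/(2n)$ and $R=\sigma s^{-1/q}/2$. With probability $s$, the observation of largest weight equals $Re$. In that case $\mathcal W_p^p\ge R^p/(2n)$, which exceeds $1$ for small $c$. This proves the first bound.

For the second, put $\lambda_0=\max\{2p,d_y\}$, $h=n^{-1/(d_x+\beta\lambda_0)}$ and $N=4v_{d_x}nh^{d_x}$. Then $N^{-1/\lambda_0}\asymp h^\beta$. Let $E$ be the event that observations within distance $h$ of $x$ carry at least half the weight.

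If $\mathbb P(E)\le1/2$, take $\xi=0$ and $f(u)=L|u-x|^\beta e$. Off $E$, the error is at least $Lh^\beta/2$.

Otherwise take $f=0$. By Markov's inequality, with probability at least $1/4$, half the weight lies on at most $N$ observations. Condition on such covariates.

- If $\lambda_0=2p$, take $\xi_i=\epsilon_i\sigma e$ with fair signs $\epsilon_i$. Then $\mathcal W_p^p=\frac12(2\sigma)^p|\sum_iw_i\epsilon_i|$ and $\sum_iw_i^2\ge1/(4N)$. The Paley–Zygmund inequality gives $\mathcal W_p\ge cN^{-1/(2p)}$ with probability at least $3/16$.
- If $\lambda_0=d_y$, take $\xi$ uniform on the ball of radius $\sigma$. At most $N$ balls of radius $\sigma(4N)^{-1/d_y}$ have total $\nu$-mass at most $1/4$. So mass at least $1/4$ must travel that distance. $\square$

### A.3 Proof of Theorem 2

Write $t=t_n$, $k=k_n$ and $\alpha=\alpha_n$. Every fixed power of $1/\delta$ is negligible compared with any positive power of $k$ or of $1/t$.

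*Coverage.* We have $n'\tau_2^\gamma\ge\delta^{1+3\gamma}k\to\infty$. Since $\gamma>\lambda$, this also gives $\tau_2\ge r_{n'}$ for large $n$. Moreover, $n'\tau_1^\gamma/k\to\infty$. Since $\max\{\gamma',\chi\}<\gamma$, also $n'\tau_2^{\max\{\gamma',\chi\}}/k\to\infty$. By Lemma 1(a) and (9), with probability $1-o(\alpha)$ uniformly over $\mathcal M$,
$$|\theta_0-\bar f(x)|\le C\tau_1,\qquad\mathcal W_p(\hat\nu,\bar\nu)\le C\tau_2.\tag{11}$$

Condition on the first $n'$ observations and on all covariates. Assume (11) and $\check\varepsilon<\infty$. For $K_i>0$, the vector $\Delta_i=\bar f(X_i)-\theta_0$ has norm at most $C\tau_1$, and $Y_i-\theta_0=\eta_i+\Delta_i$. By construction, $\int\Psi\,d\hat\nu=0$ and $\int D\Psi\,d\hat\nu=\mathrm{Id}$. Taylor's formula and (11) give
$$\mathbb E\Psi(\eta_i+\Delta_i)=\Delta_i+O\big((\tau_2+\tau_1^2)/\delta\big)=\Delta_i+O(\delta^2t).$$
The centered variables $\zeta_i=\Psi(\eta_i+\Delta_i)-\mathbb E\Psi(\eta_i+\Delta_i)$ are independent and satisfy
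$$|\zeta_i|\le2/\delta,\qquad\|\operatorname{Cov}\zeta_i\|\le\hat v+C\tau_1/\delta^2\le\hat v+\delta/2.$$
Put $S=\sum K_i^2$. Since $|f(X_i)-f(x)|\le\hat t-K_i$ whenever $K_i>0$,
$$|\hat\theta-\bar f(x)|\le\hat t+\frac{|\sum K_i\zeta_i|-S}{\sum K_i}+O(\delta^2t).$$

Apply Bernstein's inequality in each direction of a $\delta$-net of the unit sphere. The summands are bounded by $2\tau_1/\delta=o(\delta)$. Using (6), for large $n$,
$$\mathbb P\Big(\Big|\sum K_i\zeta_i\Big|>S\Big)\le\Big(\frac3\delta\Big)^{d_y}\exp\Big(-\frac{(1-\delta)^2S}{2(\hat v+\delta)}\Big)\le\Big(\frac3\delta\Big)^{d_y}\exp(-(1+\delta)k)=o(\alpha).$$
Outside this event, $\mathcal W_p(\check\mu,\mu_{Y|x})\le\hat t+O(\delta^2t)\le\check\varepsilon$. This proves (i).

To bound the radius, we need nearly efficient scores.

**Lemma 3.** For every law $\rho$ and every $\epsilon>0$, there is $\Psi\in C_c^\infty(\mathbb R^{d_y};\mathbb R^{d_y})$ with $\int D\Psi\,d\rho=\mathrm{Id}$ and $\|\operatorname{Cov}_\rho\Psi\|<1/I(\rho)+\epsilon$.

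*Proof.* Cutting off linear functions shows that $\phi\mapsto\int\nabla\phi\,d\rho$ maps $C_c^\infty$ onto $\mathbb R^{d_y}$. Put $Q(b)=\inf\{\operatorname{Var}_\rho\phi:\int\nabla\phi\,d\rho=b\}$. This is a nonnegative quadratic form, being the square of a quotient of a Hilbertian seminorm.

Let $\Lambda$ be its top eigenvalue, with unit eigenvector $e$. Then $\operatorname{Var}_\rho\phi\ge\Lambda(\int\partial_e\phi\,d\rho)^2$, so $\Lambda\le1/I(\rho)$. Choose the $j$th coordinate of $\Psi$ to attain $Q$ at the $j$th basis vector within less than $\epsilon/d_y$. The form $\operatorname{Cov}_\rho\Psi-Q$ is nonnegative and has trace below $\epsilon$. $\square$

*Size of the radius.* Let $I_*=\inf_{\mathcal N}I$. Tightness and cut-off linear test functions give $I_*>0$. The translates of laws in $\mathcal N$ by vectors of norm at most $C$ form a weakly compact set that contains every possible $\bar\nu$.

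Fix $\epsilon>0$. At each law in this set, Lemma 3 supplies some $\phi_l$ whose normalization has covariance norm below $1/I_*+\epsilon$. This persists on a weak neighborhood, on which the normalized $C^2$ norm is bounded. Finitely many such neighborhoods cover the set, and their union contains a $\mathcal W_p$-neighborhood of it. So for large $n$, (11) implies that some map is retained and $\hat v\le1/I_*+\epsilon$.

Integration in polar coordinates gives
$$\Gamma(r):=\mathbb E(r-L|X-x|^\beta)_+^2\sim2r^\gamma/B\qquad(r\to0).\tag{12}$$
For fixed $b>0$, the sum $\sum_{i>n'}(bt-L|X_i-x|^\beta)_+^2$ has mean $(2+o(1))b^\gamma k/B$, and its terms lie in $[0,b^2t^2]$. By Chernoff's bound, it falls below $1-\epsilon$ times its mean with probability at most $\exp(-c'k/t^2)=o(\alpha)$, where $c'>0$ does not depend on $n$.

If $b>b^*$ and $\epsilon$ is small, comparison with (6) gives $\hat t\le bt$. This proves the claim on $\check\varepsilon$. Together with (i), it gives $\limsup\varepsilon_n^*/t\le b^*$.

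*Lower bound.* Let $0<b<b^*$. Choose $\nu\in\mathcal N$ and $e$ with $b^\gamma I_e(\nu)<B$. By the Riesz theorem, there is $\ell\in L^2(\nu)$ with $\int\partial_e\phi\,d\nu=-\int\phi\ell\,d\nu$ and $\iota:=\int\ell^2d\nu\le I_e(\nu)$.

Disintegrate $\nu$ along lines parallel to $e$. Testing with product functions shows that almost every conditional law has distributional derivative equal to $\ell$ times itself. Thus $\nu$ has a density $g$ with respect to the product of its transverse marginal and Lebesgue measure. This density is absolutely continuous along lines, with $\partial_e\sqrt g=\ell\sqrt g/2$. Writing $g_\pm=g(\cdot\mp\theta e)$, continuity of translations gives
$$(\sqrt{g_+}-\sqrt{g_-})/\theta\to-\ell\sqrt g\quad\text{in }L^2\text{ as }\theta\to0.$$

For $\omega\in(0,1)$, the function $r\mapsto(\omega r+1-\omega-r^\omega)/(\sqrt r-1)^2$ is bounded on $[0,\infty]$ and tends to $2\omega(1-\omega)$ as $r\to1$. Also $g_+/g_-\to1$ wherever $g>0$. Hence
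$$1-\int g_+^\omega g_-^{1-\omega}=\big(2\omega(1-\omega)\iota+o(1)\big)\theta^2.\tag{13}$$

Let $P_\pm$ be the laws of the sample under $f_\pm(u)=\pm(bt-L|u-x|^\beta)_+e$. By (12) and (13),
$$A_\omega:=\int dP_+^\omega\,dP_-^{1-\omega}=\exp\big(-(4\omega(1-\omega)\varrho+o(1))k\big),\qquad\varrho=\iota b^\gamma/B<1.$$
Let $dP_0=\sqrt{dP_+dP_-}/A_{1/2}$ and $Z=\log(dP_+/dP_-)$. For $0<s<1/2$, Jensen's inequality gives
$$\mathbb E_{P_0}|Z|\le\frac1s\log\frac{A_{1/2+s}+A_{1/2-s}}{A_{1/2}}=(4s\varrho+o(1))k.$$
As $s$ is arbitrary, $\mathbb E_{P_0}|Z|=o(k)$. Applying Jensen's inequality again, for large $n$,
$$\int\min\{dP_+,dP_-\}=A_{1/2}\,\mathbb E_{P_0}\exp(-|Z|/2)\ge\exp(-(\varrho+o(1))k)>2\alpha.$$
The two targets are at distance $2bt$. A valid radius below $bt$ would give a test between $P_+$ and $P_-$ with total error at most $2\alpha$, which is impossible. Thus $\liminf\varepsilon_n^*/t\ge b^*$. $\square$

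### A.4 Proof of Theorem 3

Put $m=\sqrt{2k_n/n}$ and $t=m^{1/p}$. In (7) we may require that $0\le\varphi_j\le1$, with $\varphi_j=0$ to the left of $-1/2$ and $\varphi_j=1$ to the right of $1/2$. We call such functions ramps. For a ramp,
$$\Phi_j(b)=\int\big|\varphi_j(s)-\mathbb 1\{s>b\}\big|^pds$$
is $1$-Lipschitz in $b$. The functional $\mathcal C$ is translation invariant and homogeneous of degree one under dilations.

*Lower bound.* Fix a finitely supported $\nu$ with $\|\nu\|_q<\sigma$. Take a finite $\epsilon$-net $(\psi_l)$ of $\mathcal K$ in the uniform norm, with $\int\psi_l'^2<1$ for every $l$. Let $\nu_l$ have the same atoms as $\nu$, with quantile jumps at the levels $u_j+m\psi_l(u_j)$. For large $n$, these are admissible laws of $Y$, with constant $f$ and uniform $X$.

Under $\nu$, the log-likelihood ratio of $\nu^{\otimes n}$ to $\nu_l^{\otimes n}$ has variance $O(k_n)$. By Taylor expansion and Cauchy–Schwarz, its mean is at most $(\int\psi_l'^2+o(1))k_n$. Chebyshev's inequality gives some $c'>0$ such that, for every event $E$,
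$$\mathbb P_\nu(E)\le\exp((1-c')k_n)\,\mathbb P_{\nu_l}(E)+o(1).$$
If an estimator has valid radius $\varepsilon$, it therefore lies within $\varepsilon$ of every $\nu_l$ with $\mathbb P_\nu$-probability tending to one.

Take one such realization, with quantile function $\hat G$, and let $y_j$ be the atom below the $j$th gap. Define a ramp by clipping $(\hat G(u_j+ms)-y_j)/g_j$ to $[0,1]$ for $|s|\le1/2$. On the line, $\mathcal W_p$ is the $L^p$ distance between quantile functions. The windows $[u_j-m/2,u_j+m/2]$ are disjoint for large $n$. Hence
$$\varepsilon^p\ge m\max_l\sum_jg_j^p\Phi_j(\psi_l(u_j))\ge m\Big(\mathcal C(\nu)^p-\epsilon\sum_jg_j^p\Big).$$
This proves $\liminf\varepsilon_n^*/t\ge\sigma\mathcal C_{p,q}$. Theorem 1 then shows that $\mathcal C_{p,q}<\infty$.

*The constant for bounded noise.* For the uniform law on $\{-1,1\}$, $\psi(1/2)$ can equal either of $\pm1/2$. The triangle inequality in $L^p$ gives $\mathcal C\ge1$. Conversely, if $\|\nu\|_\infty\le1$ then $\sum_jg_j\le2$. Taking $\varphi_j=1/2$ on $[-1/2,1/2]$ gives $\mathcal C(\nu)^p\le\sum_j(g_j/2)^p\le1$.

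*Upper bound, Step 1: regression and tails.* Fix $\epsilon>0$ and a finite $q'\in(2p,q)$. Constants $C$ below do not depend on $\epsilon$.

Let $\tau=t^{(2p+\gamma)/(2\gamma)}=o(t)$, so that $n\tau^\gamma=2k_nt^{\gamma/2-p}$. The number of cells is polynomial in $1/t$. Lemma 1(a) and a union bound show that, with probability $1-o(\alpha_n)$,
$$\sup|\hat f_\tau-\bar f|\le\bar\tau:=C\tau.$$
On this event, the residuals $z_i=Y_i-\hat f_\tau(X_i)$ satisfy $|z_i-\eta_i|\le\bar\tau$.

Write $\eta_i=G(U_i)$, where $G$ is the quantile function of $\bar\nu$ and the $U_i$ are i.i.d. uniform. Put $T=T_R$ and $T'=\mathrm{id}-T$. Both maps are nondecreasing and $1$-Lipschitz. Choose a fixed $R$ so large that $R\ge|a|$ and $\mathbb E|T'\eta_1|^{q'}\le\epsilon^{q'}$ throughout $\mathcal M$.

Apply Lemma 2 to $T'\eta_i/\epsilon$, with moment order $q'$ and accuracy $t$. Then replace $\eta_i$ by $z_i$ and undo the scaling. This gives a data-based quantile function $\hat G_2$ with
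$$\|\hat G_2-T'\circ G\|_{L^p}\le C\epsilon t+\bar\tau,$$
outside a further event of probability $\exp(-nt^{2p})=\alpha_n^2$. It remains to estimate $T\circ G$.

*Step 2: the empirical process.* Let $\mathbb U_n$ be the empirical distribution function of the $U_i$. We use the moderate deviation principle for this process [26]. If $m\to0$ and $nm^2\to\infty$, then $(\mathrm{id}-\mathbb U_n)/m$ satisfies a large deviation principle in the uniform norm with speed $nm^2$. Its good rate function is $\frac12\int\psi'^2$ for absolutely continuous $\psi$ vanishing at $0$ and $1$, and is infinite otherwise.

Fix a large integer $M$. Since $nm^2=2k_n$, with probability $1-o(\alpha_n)$ there is $\psi\in\mathcal K$ such that
$$\sup_u\big|(u-\mathbb U_n(u))/m-\psi(u)\big|\le1/M.\tag{14}$$

Let $F$ be the distribution function of $T\eta_1$, and $\hat F$ the empirical distribution function of the $Tz_i$. Then $\mathbb U_n(F(y-\bar\tau))\le\hat F(y)\le\mathbb U_n(F(y+\bar\tau))$. With order statistics $U_{(i)}$ and $U_{(0)}=0$, put
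$$v(y)=\max\{F(y-\bar\tau),\,U_{(n\hat F(y))}\}.$$
This satisfies $\mathbb U_n(v(y))=\hat F(y)$ and $F(y-\bar\tau)\le v(y)\le F(y+\bar\tau)$. Consequently,
$$\tilde G(u)=-R+\int_{-R}^R\mathbb 1\{u>v(y)\}\,dy$$
is uniformly within $\bar\tau$ of $T\circ G$.

*Step 3: choosing the ramps.* Consider the $M$ disjoint grids $\{(l+\frac i{M+1})/M:0\le l<M\}$, for $1\le i\le M$. For large $n$, their $m$-neighborhoods are disjoint. We can therefore select a grid for which
$$D=\{y\in[-R,R]:\hat F(y)\text{ is within }m\text{ of the grid}\}$$
has length at most $2R/M$.

This grid cuts $[0,1]$ into intervals $E_0,\dots,E_M$ of length at most $1/M$. Put $u_0=0$ and $u_M=1$, and let $u_j$ be the midpoint of $E_j$ otherwise. Define $j(y)$ by $\hat F(y)\in E_{j(y)}$, and let $g_j$ be the length of $\{y\in[-R,R]:j(y)=j\}$.

The law $\nu'$ with distribution function $u_{j(y)}$ is supported on the $Tz_i$. Its quantile function jumps by $g_j$ at $u_j$ for $0<j<M$. By (14), its $\mathcal W_1$ distance from the law of $T\eta_1$ is at most $2R(1/M+m)+\bar\tau$.

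The law of $T\eta_1$ has central $L^q$ norm at most $\sigma+\epsilon$, because $T$ fixes $\mathbb E\eta_1$ and $|\mathbb ET'\eta_1|\le\epsilon$. Both laws live on $[-R,R]$, so $\|\nu'\|_q\le\sigma+2\epsilon$ once $M$ and then $n$ are large. For $q=\infty$, this also uses that each $Tz_i$ is within $\bar\tau$ of the support of $T\eta_1$.

Choose nearly optimal ramps for $\nu'$ from a fixed countable dense family. Use $\varphi_j=\mathbb 1_{(0,\infty)}$ when $j\in\{0,M\}$ or $g_j=0$. Then
$$\sum_{j=0}^Mg_j^p\Phi_j(\psi(u_j))\le(\sigma\mathcal C_{p,q}+C\epsilon)^p.\tag{15}$$
Define the data-based function
$$\hat G_1(u)=-R+\int_{-R}^R\varphi_{j(y)}\Big(\frac{u-\hat F(y)}m\Big)dy.$$

*Step 4: the error.* We have $\hat G_1-\tilde G=\int_{-R}^Re_y\,dy$, where
$$e_y(u)=\varphi_{j(y)}(s)-\mathbb 1\{s>b(y)\},\qquad s=\frac{u-\hat F(y)}m,\qquad b(y)=\frac{v(y)-\mathbb U_n(v(y))}m.$$
By (14), $|b(y)|\le1$. Hence $|v(y)-u_{j(y)}|\le m+1/M\le2/M$ for large $n$. Since $|\psi(u)-\psi(u')|\le|u-u'|^{1/2}$, it follows that $|b(y)-\psi(u_{j(y)})|\le3/\sqrt M$. Therefore
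$$\|e_y\|_{L^p}^p\le m\min\big\{2,\ \Phi_{j(y)}(\psi(u_{j(y)}))+3/\sqrt M\big\}.$$

The function $e_y$ vanishes unless $|u-\hat F(y)|\le m$. For $y\notin D$, it is thus supported in $E_{j(y)}$. Apply Minkowski's inequality on each $E_j$, and separately to the integral over $D$, to get
$$\frac{\|\hat G_1-\tilde G\|_{L^p}}t\le\Big(\sum_jg_j^p\Phi_j(\psi(u_j))+\frac{3(2R)^p}{\sqrt M}\Big)^{1/p}+\frac{4R}M.$$
By (15), this is at most $\sigma\mathcal C_{p,q}+C\epsilon$ for large $M$.

Take as center the law of $\hat f_\tau(x)+\hat G_1(U)+\hat G_2(U)$, with $U$ uniform. Couple it with $\bar f(x)+G(U)\sim\mu_{Y|x}$. With probability $1-o(\alpha_n)$, uniformly over $\mathcal M$, its error is at most $(\sigma\mathcal C_{p,q}+C\epsilon)t+3\bar\tau$. Since $\bar\tau=o(t)$ and $\epsilon$ is arbitrary, the upper bound follows. $\square$

### A.5 Proof of Proposition 2

On the stated event, $\mu_{Y|x}$ lies in the ambiguity set, which gives the first two inequalities. Every $\mu$ in that set has $\mathcal W_1(\mu,\mu_{Y|x})\le2\varepsilon$. Hence $\mathbb E_\mu[c(z,Y)]\le\mathbb E_{\mu_{Y|x}}[c(z,Y)]+2L_c\varepsilon$ for every $z$. Taking the supremum over $\mu$ and the infimum over $z$ gives the third inequality. The probability bound follows from (4). $\square$
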